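# Infinite Divisibility from a Product Rule for Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amini and Unser showed that the observation of a Lévy innovation process through a test function in $L_p\cap L_q$ is infinitely divisible when the pair $(p,q)$ bounds the Lévy triplet of the process. They also identified the triplet of the observation. We give a short proof under the same hypotheses. It rests on one identity: the absolute moments of a multiplicative convolution are the products of those of its factors. Applied to the two halves of the Lévy measure, this identity yields the finiteness of the characteristic functional, the new triplet, and the transfer of $(p_1,p_2)$-boundedness. The transfer needs a condition on the test function, which the original statement leaves implicit. We determine the exact condition and obtain the preservation of finite moments as a special case.**

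***Index Terms*—Infinite divisibility, innovation process, Lévy measure, multiplicative convolution, sparse stochastic process.**

## I. Introduction

NON-GAUSSIAN white noises are the building blocks of continuous-domain models for sparse signals [1], [2]. In these models, the signal is $s=\mathrm L^{-1}w$, where $w$ is an innovation process in the sense of Gelfand and Vilenkin [3]. A sample or a wavelet coefficient $\langle s,\psi\rangle$ is then an observation $\langle w,\varphi\rangle$ of the innovation, with $\varphi=\mathrm L^{-1*}\psi$.

The main result of Amini and Unser [1, Theorem 3] describes the law of this observation for every admissible $\varphi$. The law is infinitely divisible (id), and its Lévy measure $V_\varphi$ is the multiplicative convolution of the Lévy measure $V$ of $w$ with the amplitude distribution of $\varphi$. Their results on the preservation of tails and of unimodality are built on this description.

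### A. Motivation

The formula for $V_\varphi$ is easy to guess. The obstacle to proving it is the cutoff $\mathbb 1_{|a|<1}$ in the Lévy-Khinchine formula, which does not commute with the scaling $a\mapsto a\varphi(\boldsymbol x)$. The proof in [1] first establishes a growth bound for the Lévy exponent. It then moves the cutoff separately at each $\boldsymbol x$, which produces the correction
$$\int_{\mathbb R^d}\int a\varphi(\boldsymbol x)\big(\mathbb 1_{|a\varphi(\boldsymbol x)|<1}-\mathbb 1_{|a|<1}\big)\,\mathrm dV(a)\,\mathrm d\boldsymbol x .$$
Two further estimates compare $V_\varphi$ with $V$, and the finiteness of the correction is deduced indirectly.

A second route is the integration theory of Rajput and Rosiński [4]. It was connected to the present setting by Fageot and Humeau [5] and recently reworked by Riedle [6]; see also Sato [7]. This theory achieves more, since it finds the largest class of test functions. However, it proceeds through limits of simple functions, and the integrability of the above correction is among the conditions left to be checked. Once the theory is available, infinite divisibility alone follows quickly by dividing the exponent by $n$ [8].

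### B. Contribution

We remove the cutoff before scaling. We write $V$ as the sum of two measures, each with one finite moment, and then disregard where they are supported. Scaling moves the supports, but it acts on the moments through an exact product rule. A single application of Fubini's theorem then proves convergence and computes the exponent of $\langle w,\varphi\rangle$. We need no growth lemma for the exponent, no pointwise correction of the drift, and no approximation of $\varphi$.

The result is Theorem 2, which holds for $\varphi\in L_p\cap L_q$ whenever $(p,q)$ bounds the triplet. It covers Theorems 2 and 3 of [1]. Together with Corollary 1, it replaces Appendices B, C, and D of that paper. Beyond measure theory, its proof uses only the Lévy-Khinchine formula.

The last sentence of [1, Theorem 3] requires care. It asserts that, for $\varphi\ne0$, the measures $V$ and $V_\varphi$ are $(p_1,p_2)$-bounded simultaneously. Its proof uses $\varphi\in L_{p_1}\cap L_{p_2}$, and the assertion is false for unrestricted pairs (Illustration 1). We give a necessary and sufficient condition, and so prove the assertion in every case in which it is true.

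The ingredients are classical. The separation of small and large jumps is that of the Lévy-Itō decomposition [9], and Fageot, Amini, and Unser [10] use the moments of the two parts to bound the characteristic functional. Sato [7, Theorems 2.10 and 3.13] works with cutoff-free exponents in the cases of finite variation and of finite mean. Multiplicative convolutions of Lévy measures are studied in [11], and the product rule itself appears in [1, (47)] for integer moments, in connection with the moment problem. Our contribution is to show that this rule, applied to each part of $V$, carries the entire proof.

### C. Outline

Section II fixes the model. Section III contains the main theorem and its proof. In Section IV, we compare the boundedness criterion with the original one and apply it to moments. Appendix A shows that the same computation gives the existence of the process.

## II. Stochastic Framework

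Test functions are real-valued and measurable, and $\varphi\ne0$ means that $\varphi$ is not zero almost everywhere. Measures are positive and defined on $\mathbb R\setminus\{0\}$. We set $|0|^0=0$ and $0\cdot\infty=0$. For $r\ge0$, the $r$th moment of a measure $U$ is
$$m_r(U)=\int|a|^r\,\mathrm dU(a)\in[0,\infty].$$
We shall use repeatedly that, if $s$ lies between $r_0$ and $r_1$, then
$$\min(|t|^{r_0},|t|^{r_1})\le|t|^s\le|t|^{r_0}+|t|^{r_1}.\tag{1}$$

### A. Lévy Exponents

**Theorem 1** (Lévy-Khinchine, 8.1 in [9]). *The characteristic functions of the id laws on $\mathbb R$ are exactly the functions $\mathrm e^{f}$ with*
$$f(\omega)=\mathrm j\theta\omega-\frac{\sigma^2}{2}\omega^2+\int\big(\mathrm e^{\mathrm ja\omega}-1-\mathrm ja\omega\mathbb 1_{|a|<1}\big)\,\mathrm dV(a),\tag{2}$$
*where $\theta\in\mathbb R$, $\sigma\ge0$, and $\int\min(1,a^2)\,\mathrm dV(a)<\infty$.*

We call $f$ the Lévy exponent, $V$ the Lévy measure, and $(\theta,\sigma,V)$ the triplet. If $V$ is symmetric, the odd part of the integrand cancels, which leaves
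$$f(\omega)=\mathrm j\theta\omega-\frac{\sigma^2}{2}\omega^2+\int\big(\cos(a\omega)-1\big)\,\mathrm dV(a).\tag{3}$$

The following hypotheses are those of [1, Definitions 3 and 4], except that we allow $p_1$ and $p_2$ to exceed $2$.

**Definition 1.** *For $0\le p_1\le p_2<\infty$, a measure is $(p_1,p_2)$-bounded if it integrates $\min(|a|^{p_1},|a|^{p_2})$. A pair $(p,q)$ with $0\le p\le q\le2$ bounds the triplet $(\theta,\sigma,V)$ if*

1) *$V$ is $(p,q)$-bounded;*
2) *$p\le1\le q$, unless $\theta=0$ and $V$ is symmetric;*
3) *$q=2$, unless $\sigma=0$.*

### B. Innovation Process

The amplitude distribution of $\varphi:\mathbb R^d\to\mathbb R$ is the measure $\mu_\varphi$ that assigns to $I\subset\mathbb R\setminus\{0\}$ the Lebesgue measure of $\varphi^{-1}(I)$. Thus, $m_r(\mu_\varphi)=\int|\varphi|^r$. We write $\varphi\in L_r$ when this number is finite. For $r=0$, this space contains the bounded, compactly supported functions that make up $L_0$ in [1].

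Let $(p,q)$ bound the triplet of $f$, and put $\Xi_w=L_p\cap L_q$. By (1) and Definition 1, we have $\Xi_w\subset L_1$ if $\theta\ne0$ and $\Xi_w\subset L_2$ if $\sigma\ne0$. Hence, $\theta\int\varphi$ and $\sigma\|\varphi\|_2$ are finite on $\Xi_w$, each being read as zero when its coefficient vanishes.

As in [1, Theorem 3], the innovation process $w$ is specified by its characteristic functional
$$\mathbb E\big\{\mathrm e^{\mathrm j\langle w,\varphi\rangle}\big\}=\exp\Big(\int_{\mathbb R^d}f\big(\varphi(\boldsymbol x)\big)\,\mathrm d\boldsymbol x\Big),\qquad\varphi\in\Xi_w.\tag{4}$$
We assume neither the convergence of this integral nor the existence of $w$. The former is part of Theorem 2, and the latter is proved in Appendix A.

## III. Infinite Divisibility

### A. Product Rule

For $\varphi\in\Xi_w$ and a $\sigma$-finite measure $U$, define the multiplicative convolution
$$U_\varphi(I)=\int_{a\tau\in I}\mathrm dU(a)\,\mathrm d\mu_\varphi(\tau),\qquad I\subset\mathbb R\setminus\{0\}.$$
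Let $h$ be a Borel function with $h(0)=0$. By the Fubini-Tonelli theorem,
$$\int h\,\mathrm dU_\varphi=\int_{\mathbb R^d}\int h\big(a\varphi(\boldsymbol x)\big)\,\mathrm dU(a)\,\mathrm d\boldsymbol x\tag{5}$$
if $h$ is nonnegative or $U_\varphi$-integrable. In the latter case, the double integral converges absolutely. The choice $h(a)=|a|^r$ gives the *product rule*
$$m_r(U_\varphi)=m_r(U)\,m_r(\mu_\varphi),\qquad r\ge0.\tag{6}$$

### B. Law of an Observation

**Theorem 2.** *Let $(p,q)$ bound the triplet $(\theta,\sigma,V)$ of $f$, and let $\varphi\in L_p\cap L_q$.*

1) *For every $\omega\in\mathbb R$, the integral*
$$f_\varphi(\omega)=\int_{\mathbb R^d}f\big(\omega\varphi(\boldsymbol x)\big)\,\mathrm d\boldsymbol x$$
*converges absolutely. The function $f_\varphi$ is a Lévy exponent with triplet $(\theta_\varphi,\sigma\|\varphi\|_2,V_\varphi)$ for some $\theta_\varphi\in\mathbb R$. Hence, $\langle w,\varphi\rangle$ is id with this triplet.*

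2) *Let $\varphi\ne0$, $V\ne0$, and $0\le p_1\le p_2<\infty$. Then, $V_\varphi$ is $(p_1,p_2)$-bounded if and only if both $V$ and $\mu_\varphi$ are.*

**Proof.** Write $V=B+S$, where $B$ and $S$ are the restrictions of $V$ to $|a|\ge1$ and $|a|<1$. The $(p,q)$-boundedness of $V$ says that $m_p(B)$ and $m_q(S)$ are finite. By (6),
$$m_p(B_\varphi)<\infty,\qquad m_q(S_\varphi)<\infty.\tag{7}$$
Since $\min(1,a^2)\le\min(|a|^p,|a|^q)$, the sum $V_\varphi=B_\varphi+S_\varphi$ is a Lévy measure.

*Part 1.* If $V$ is symmetric, let $k_B(t)=k_S(t)=\cos t-1$. Otherwise, we have $p\le1\le q$, and we let $k_B(t)=\mathrm e^{\mathrm jt}-1$ and $k_S(t)=\mathrm e^{\mathrm jt}-1-\mathrm jt$. The moduli of these three functions are at most $2\min(1,t^2)$, $2\min(1,|t|)$, and $2\min(|t|,t^2)$, respectively. In both cases, (1) gives $|k_B(t)|\le2|t|^p$ and $|k_S(t)|\le2|t|^q$, and the exponent reads
$$f(\omega)=\mathrm j\theta\omega-\frac{\sigma^2}{2}\omega^2+\int k_B(a\omega)\,\mathrm dB(a)+\int k_S(a\omega)\,\mathrm dS(a).$$
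By (7), the two integrands are integrable against $B_\varphi$ and $S_\varphi$, respectively. We may therefore replace $\omega$ by $\omega\varphi(\boldsymbol x)$ and integrate in $\boldsymbol x$ using (5). Every term converges absolutely, and
$$f_\varphi(\omega)=\mathrm j\omega\theta\!\int\!\varphi-\frac{\sigma^2\|\varphi\|_2^2}{2}\omega^2+\int k_B(a\omega)\,\mathrm dB_\varphi(a)+\int k_S(a\omega)\,\mathrm dS_\varphi(a).\tag{8}$$
If $V$ is symmetric, then so is $V_\varphi$, and (8) has the form (3) with $\theta_\varphi=\theta\int\varphi$. Otherwise, (8) has the form (2) with Lévy measure $V_\varphi$ and
$$\theta_\varphi=\theta\!\int\!\varphi+\int_{|a|<1}a\,\mathrm dB_\varphi(a)-\int_{|a|\ge1}a\,\mathrm dS_\varphi(a).\tag{9}$$
The last two integrals converge absolutely by (7), since $p\le1\le q$. By (4), $\mathrm e^{f_\varphi}$ is the characteristic function of $\langle w,\varphi\rangle$.

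*Part 2.* Let $(U,r)$ be $(B,p)$ or $(S,q)$, with $U\ne0$. The measures $U$, $\mu_\varphi$, and $U_\varphi$ all have a finite $r$th moment. Let $s$ be the point of $[p_1,p_2]$ nearest to $r$. It lies between $r$ and $p_1$, and also between $r$ and $p_2$. Thus, (1) gives
$$\min(|a|^{p_1},|a|^{p_2})\le|a|^s\le\min(|a|^{p_1},|a|^{p_2})+|a|^r.$$
Each of the three measures is therefore $(p_1,p_2)$-bounded exactly when its $s$th moment is finite. Now, $m_s(U_\varphi)=m_s(U)\,m_s(\mu_\varphi)$, and both factors are positive. So, $U_\varphi$ is $(p_1,p_2)$-bounded if and only if $U$ and $\mu_\varphi$ are. Summing over the nonzero measures among $B$ and $S$ completes the proof. □

## IV. Inherited Properties

Throughout this section, $(p,q)$ bounds the triplet and $0\ne\varphi\in\Xi_w$.

### A. Boundedness of the Lévy Measure

If $V=0$, then $V_\varphi=0$, and both measures are bounded for all pairs. For $V\ne0$, Theorem 2 shows that the $(p_1,p_2)$-boundedness of $V_\varphi$ always implies that of $V$. It also shows that this property passes from $V$ to $V_\varphi$ precisely when
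$$\int_{\mathbb R^d}\min\big(|\varphi(\boldsymbol x)|^{p_1},|\varphi(\boldsymbol x)|^{p_2}\big)\,\mathrm d\boldsymbol x<\infty.\tag{10}$$

By (1), Condition (10) holds as soon as $\varphi\in L_s$ for a single $s\in[p_1,p_2]$. We thus recover the equivalence of [1, Theorem 3] for $\varphi\in L_{p_1}\cap L_{p_2}$, which is what the estimate [1, (60)] requires. We also obtain it for all nonzero $\varphi\in\Xi_w$ whenever $[p_1,p_2]$ meets $[p,q]$. For other pairs, it can fail.

**Illustration 1.** *Let $d=1$, $\theta=\sigma=0$, and $V=\delta_{-1}+\delta_1$, so that $w$ is a Poisson train of impulses with random signs. The pair $(2,2)$ bounds this triplet, and $\varphi(x)=(1+|x|)^{-1}$ belongs to $\Xi_w=L_2$. The measure $V$ is $(1,1)$-bounded. The measure $V_\varphi$ is not, since $m_1(V_\varphi)=2\|\varphi\|_1=\infty$.*

### B. Existence of Moments

To pass from Lévy measures to probability laws, we recall a standard fact.

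**Theorem 3** (see 25.3 in [9]). *Let $Y$ be an id random variable with Lévy measure $U$, and let $r>0$. Then, $\mathbb E\{|Y|^r\}<\infty$ if and only if $\int_{|a|\ge1}|a|^r\,\mathrm dU(a)<\infty$.*

Let $X$ be the observation of $w$ through the indicator of the unit cube. Its Lévy exponent is $f$.

**Corollary 1.** *Let $V\ne0$, $0\ne\varphi\in\Xi_w$, and $r>0$. Then,*
$$\mathbb E\{|\langle w,\varphi\rangle|^r\}<\infty\iff\mathbb E\{|X|^r\}<\infty\ \text{ and }\int_{|\varphi|\ge1}|\varphi(\boldsymbol x)|^r\,\mathrm d\boldsymbol x<\infty.$$

**Proof.** The measures $V$, $V_\varphi$, and $\mu_\varphi$ all integrate $\min(1,a^2)$. Such a measure is $(r,\max(r,2))$-bounded exactly when it integrates $|a|^r\mathbb 1_{|a|\ge1}$. The claim follows from Theorem 3 and Part 2 of Theorem 2. □

When $V=0$, all observations are Gaussian or constant and have all moments. Corollary 1 therefore contains [1, Theorem 5], which assumes in addition that $\varphi\in L_r\cap L_{\max(2,r)}$. Moment criteria on the maximal domain, expressed through double integrals, can be found in [4], [5].

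## V. Conclusion

When $(p,q)$ bounds the triplet, the Lévy measure is the sum of a measure with a finite $p$th moment and one with a finite $q$th moment. By the product rule, observation through $\varphi\in L_p\cap L_q$ preserves this structure. This is enough to prove that the observation is infinitely divisible and to compute its triplet. The same rule, at other orders, decides which boundedness and moment properties the observation inherits.

## Appendix A. Existence of the Innovation Process

We use the $N$-dimensional form of Theorem 1 [9, Theorem 8.1]. Let $\boldsymbol\theta\in\mathbb R^N$, let $Q$ be a nonnegative quadratic form, and let $W$ be a measure on $\mathbb R^N\setminus\{\mathbf 0\}$ that integrates $\min(1,|\boldsymbol a|^2)$. Then, the exponential of
$$\mathrm j\boldsymbol\theta\cdot\boldsymbol\omega-\tfrac12Q(\boldsymbol\omega)+\int\big(\mathrm e^{\mathrm j\boldsymbol a\cdot\boldsymbol\omega}-1-\mathrm j\,\boldsymbol a\cdot\boldsymbol\omega\,\mathbb 1_{|\boldsymbol a|<1}\big)\,\mathrm dW(\boldsymbol a)\tag{11}$$
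is the characteristic function of an id law on $\mathbb R^N$.

Take $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_N)\in\Xi_w^N$. Its Euclidean norm $|\boldsymbol\varphi|$ belongs to $\Xi_w$. Let $U_{\boldsymbol\varphi}$ be the image of $\mathrm dU(a)\,\mathrm d\boldsymbol x$ under $(a,\boldsymbol x)\mapsto a\boldsymbol\varphi(\boldsymbol x)$, restricted to $\mathbb R^N\setminus\{\mathbf 0\}$. Then, (5) remains valid and gives $m_r(U_{\boldsymbol\varphi})=m_r(U)\int|\boldsymbol\varphi|^r$, so (7) holds as well.

Since $|\boldsymbol a\cdot\boldsymbol\omega|\le|\boldsymbol a||\boldsymbol\omega|$, the computation (8)–(9) applies with $\boldsymbol a\cdot\boldsymbol\omega$ in place of $a\omega$. It shows that $\int f(\boldsymbol\omega\cdot\boldsymbol\varphi(\boldsymbol x))\,\mathrm d\boldsymbol x$ has the form (11), with $Q(\boldsymbol\omega)=\sigma^2\|\boldsymbol\omega\cdot\boldsymbol\varphi\|_2^2$ and $W=V_{\boldsymbol\varphi}$.

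The resulting laws are consistent: permuting the test functions permutes the coordinates, and setting $\omega_N=0$ removes $\varphi_N$. Kolmogorov's extension theorem provides random variables $\langle w,\varphi\rangle$, $\varphi\in\Xi_w$, with these joint laws. They satisfy (4).

For $c\in\mathbb R$, the variable $\langle w,\varphi_1+c\varphi_2\rangle-\langle w,\varphi_1\rangle-c\langle w,\varphi_2\rangle$ has the characteristic function $\exp\int f(0)\,\mathrm d\boldsymbol x=1$. It vanishes almost surely, so $w$ is linear. Stationarity follows from the translation invariance of (4). Finally, if $\varphi_1\varphi_2\equiv0$, then $f(\omega_1\varphi_1+\omega_2\varphi_2)=f(\omega_1\varphi_1)+f(\omega_2\varphi_2)$ pointwise, so the two observations are independent.
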